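# Secret Key Agreement Using Conditionally Independent Sources over a Multiple Access Channel without Secrecy: The Exact Worst-Case Loss of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two users, each eavesdropping on the other, agree on secret keys with a third user by non-interactive transmission over a finite generalized multiple access channel. The senders' sources are independent given the receiver's source, both senders can communicate at a positive rate, and the channel has no secrecy of its own. We ask how many public bits such a channel is worth. For sender $i$ the answer is $\Gamma_i$, the infimum of the capacities of the channels that are less noisy than every channel obtained by fixing the other input. Public links of rates $(\Gamma_1,\Gamma_2)$ do at least as well as the channel for every such source, and neither rate can be lowered. The worst-case factor in key rate lost by separate coding is exactly the factor by which the ordinary capacity region must be dilated to contain $(\Gamma_1,\Gamma_2)$. It is 2 for the modulo-two adder, and it is unbounded among channels with a one-bit output. As a consequence, a capacity region stated by Salimi and Skoglund fails for some source on every channel of their class whose output does not determine both inputs.

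## I. Introduction

Key agreement from correlated sources and public discussion goes back to [1] and [2], and the effect of limiting the rate of a one-way public link was determined in [3]. In [4] and [5], the link is replaced by a wiretap channel. In [6, Prop. 1], it is shown that when the eavesdropper's channel is the less noisy one, the wiretap channel is worth exactly a public link of the same capacity. For two senders whose sources are independent given the receiver's side information, separation is optimal for lossless transmission over a multiple access channel [7], and for lossy transmission under further conditions [8].

In [9], Salimi and Skoglund let two senders agree on keys with a base station over a generalized discrete memoryless multiple access channel (GDMMAC), each key being hidden from the other sender. For conditionally independent sources and a class of channels without secrecy, Theorem 2 of [9] states that the channel acts as two public links with rates in its capacity region. Joint source-channel coding is left for future work there. Pairwise key agreement over the same channel is studied in [10].

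These results lead to the following question: which pairs of public links can replace a given GDMMAC, for all conditionally independent sources? The answer depends on a particular feature of the model of [9]. Each eavesdropper controls a channel input, and it may know which part of the other sender's signal the base station needs. It can then steer the channel so that this part gets through, without learning the key.

We answer the question for every finite GDMMAC on which both senders have positive capacity. For channels without secrecy, this gives the exact worst-case loss of separation and shows that Theorem 2 of [9] is false as stated. The worst-case sources depend on the channel and have large alphabets. We do not determine the capacity region for each individual source.

Several ingredients come from earlier work. Bounding a channel by bit pipes is the idea of network equivalence [11]. Least dominating channels are studied in [12] for degradation and in [13] for the less noisy order. Our converse uses an auxiliary receiver [14]. Reading a long string at a position unknown to the encoder is familiar from bounded storage cryptography [15] and information causality [16]. We also use the strong converse method of [17] and a reduction of shared randomness in the manner of [18].

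Section II gives the model and Section III the main results. Section IV treats special cases, including that of [9]. Section V contains a binary counterexample that can be checked independently of the general theorems. Section VI concludes, and the longer proofs are in the appendices. Alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. We write $I(p,Q)$ for the mutual information of a channel $Q$ under input law $p$, and $C(Q)$ for its capacity.

## II. Preliminaries

Users 1, 2 and 3 observe $N$ i.i.d. copies of $(S_1,S_2,S_3)\sim P$. We call $P$ a *Markov source* if $S_1-S_3-S_2$. For $i=1,2$, user $i$ computes a key $K_i$ and an input $X_i^N$ from $S_i^N$ and private randomness. The GDMMAC $P_{Y_1Y_2Y_3|X_1X_2}$ is independent of the sources and delivers $Y_j^N$ to user $j$. User 3 computes $(\hat K_1,\hat K_2)$ from $(Y_3^N,S_3^N)$. As in [9], the senders use their outputs only to eavesdrop. The key alphabets are such that $\frac1N\log|\mathcal K_i|$ stays bounded.

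**Definition 1.** A pair $(R_1,R_2)\ge0$ is achievable if, for every $\varepsilon>0$ and all large $N$, some code has $\Pr\{(\hat K_1,\hat K_2)\ne(K_1,K_2)\}<\varepsilon$, $H(K_i)>N(R_i-\varepsilon)$, and
$$I(K_1;S_2^N,X_2^N,Y_2^N)<N\varepsilon,\qquad I(K_2;S_1^N,X_1^N,Y_1^N)<N\varepsilon .$$
The set of achievable pairs is denoted by $\mathcal R(P)$.

Below, quantities with index 2 are defined by exchanging the senders. The *sections* of user 1 are the channels $P_{Y_3|X_1,X_2=b}$, $b\in\mathcal X_2$, and $C_1$ is the largest of their capacities. Throughout the paper we assume $C_1,C_2>0$. Let $\mathcal C$ be the ordinary capacity region of $P_{Y_3|X_1X_2}$, and put
$$\Sigma_1=\max_b\sup_{P_{UX_1}}\big[I(U;Y_3|X_2=b)-I(U;Y_2|X_2=b)\big].$$
This is the largest wiretap secrecy capacity available to user 1 when user 2 holds its input fixed [20, Ch. 22]. The channel *has no secrecy* if $\Sigma_1=\Sigma_2=0$. This holds, for example, when $Y_1=Y_2=Y_3$.

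For a Markov source, define
$$F_1(r)=\max\{I(Z;S_3|S_2):\ Z-S_1-(S_2,S_3),\ I(Z;S_1|S_3)\le r\}.$$
This function is nonnegative, nondecreasing, concave and continuous. By [3, Thm. 2.6], it is the key capacity of user 1 with a one-way public link of rate $r$. A public message from user 2 does not raise it, because user 3 can simulate that message from $S_3^N$. Hence two public links of rates $(r_1,r_2)$ have the key capacity region $[0,F_1(r_1)]\times[0,F_2(r_2)]$.

Separate coding with $\lambda$ channel uses per source letter therefore achieves
$$\mathcal S_\lambda(P)=\bigcup_{(r_1,r_2)\in\lambda\mathcal C}[0,F_1(r_1)]\times[0,F_2(r_2)].$$
In particular, $\mathcal S_1(P)\subseteq\mathcal R(P)$.

A channel $X\to Z$ is *less noisy* than a channel $X\to Y$ if $I(U;Z)\ge I(U;Y)$ for every $P_{UX}$ [19].

**Definition 2.** For $i=1,2$, let
$$\Gamma_i=\inf\{C(Q):\ Q\text{ is less noisy than every section of user }i\},$$
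and let
$$\Lambda=\min\{\lambda:(\Gamma_1,\Gamma_2)\in\lambda\mathcal C\}.$$

Clearly $C_i\le\Gamma_i\le\log|\mathcal X_i|$, so $1\le\Lambda<\infty$.

## III. Main Results

We begin with an outer bound.

**Theorem 1.** For every GDMMAC and every Markov source, each achievable pair satisfies
$$R_i\le F_i(\Gamma_i)+\Sigma_i,\qquad i=1,2.$$

The proof is in Appendix I. The next theorem shows that both senders can extract the value $\Gamma_i$ from the channel at the same time.

**Theorem 2.** For every GDMMAC and every $\varepsilon>0$, there are a Markov source and a number $R>0$ such that $(R,R)$ is achievable with uniform keys and zero leakage, while
$$F_i(r)\le R\Big(\min\Big\{1,\frac r{\Gamma_i}\Big\}+\varepsilon\Big)\quad\text{for all }r\ge0,\ i=1,2. \tag{1}$$

The proof is in Appendices II and III, and its outline is as follows. User 1 holds many words. The base station holds user 1's key, encrypted with a pad extracted from one of these words. User 2 knows which word this is and which sections reveal the pad, but user 1 does not. User 1 sends its words uncoded. User 2 interrupts its own transmission for a single slot to select the right sections, and user 1 does the same for user 2. Over a public link, user 1 would have to describe every word well enough for every choice of sections. A minimax argument and a strong converse show that this costs rate $\Gamma_1$.

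The two theorems determine the loss of separation, both in bandwidth and in key rate.

**Theorem 3.** Let the GDMMAC have no secrecy and let $\lambda\ge1$. The following are equivalent:

(a) $\mathcal R(P)\subseteq\mathcal S_\lambda(P)$ for every Markov source $P$;

(b) $\mathcal R(P)\subseteq\lambda\,\mathcal S_1(P)$ for every Markov source $P$;

(c) $\lambda\ge\Lambda$.

*Proof.* Theorem 1 shows that (c) implies (a). Concavity and $F_i(0)\ge0$ give $F_i(\lambda r)\le\lambda F_i(r)$, so (a) implies (b). Now apply (b) to the source of Theorem 2. There is $(r_1,r_2)\in\mathcal C$ with
$$R\le\lambda F_i(r_i)\le\lambda R(r_i/\Gamma_i+\varepsilon),\qquad i=1,2.$$
Thus $(1-\lambda\varepsilon)(\Gamma_1,\Gamma_2)\in\lambda\mathcal C$ for all small $\varepsilon$. Since $\mathcal C$ is closed, (c) follows. ∎

**Corollary 1.** Public links of rates $(r_1,r_2)$ achieve all of $\mathcal R(P)$ for every Markov source if and only if the GDMMAC has no secrecy, $r_1\ge\Gamma_1$ and $r_2\ge\Gamma_2$.

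*Proof.* Sufficiency is Theorem 1. If $\Sigma_i>0$, wiretap coding gives a positive key rate with constant sources, for which $F_i\equiv0$. If $r_i<\Gamma_i$, then (1) gives $F_i(r_i)<R$ for small $\varepsilon$. ∎

**Corollary 2.** On a GDMMAC without secrecy, separation is optimal for every Markov source if and only if $\mathcal C=[0,C_1]\times[0,C_2]$ and $\Gamma_i=C_i$ for $i=1,2$. In that case
$$\mathcal R(P)=[0,F_1(C_1)]\times[0,F_2(C_2)].$$

*Proof.* Take $\lambda=1$ in Theorem 3, and use $\mathcal C\subseteq[0,C_1]\times[0,C_2]$ and $\Gamma_i\ge C_i$. ∎

## IV. Special Cases

We first evaluate $\Gamma_1$ in two situations.

**Proposition 1.**

(a) If $Y_3=f(X_1,X_2)$, then $\Gamma_1$ is the logarithm of the number of distinct functions $f(x_1,\cdot)$.

(b) Suppose that a section $W^*$ attains $C_1$ with an input law $p^*$ of full support. Then $\Gamma_1=C_1$ if and only if $W^*$ is less noisy than every section of user 1.

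*Proof.* (a) The channel that outputs the function $f(x_1,\cdot)$ is admissible in Definition 2. Conversely, let $Q$ be admissible and let $f(x,b)\ne f(x',b)$. With $U=X_1$ uniform on $\{x,x'\}$, section $b$ carries one bit. Hence $Q$ does too, and $Q(\cdot|x)$ and $Q(\cdot|x')$ have disjoint supports. So $Q$ distinguishes all the distinct functions without error.

(b) Sufficiency is immediate. For an admissible $Q$, put $\varphi(p)=I(p,Q)-I(p,W^*)\ge0$. The outputs $Z$ of $Q$ and $Y^*$ of $W^*$ satisfy
$$I(U;Z)-I(U;Y^*)=\varphi(P_X)-\mathbb E\,\varphi(P_{X|U}).$$
The left side is nonnegative, so $\varphi$ is concave. With $\mu=\min_xp^*(x)$, the law $p^*$ is a mixture that gives weight $\mu$ to any prescribed $p$. Hence $\mu\varphi(p)\le\varphi(p^*)\le C(Q)-C_1$. The output $Y$ of any section therefore satisfies $I(U;Y)-I(U;Y^*)\le(\Gamma_1-C_1)/\mu$, which proves necessity. ∎

For an application of (a), let $X_1,X_2\in\mathbb F_2^d$ and let all three users receive the inner product $\langle X_1,X_2\rangle$. Then $\mathcal C=\{r_1+r_2\le1\}$ and $\Gamma_1=\Gamma_2=d$, so $\Lambda=2d$. The loss of separation is thus unbounded even for a one-bit output.

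For an application of (b), let $X_2$ select whether the bit $X_1$ passes through a BEC$(\tau)$ or a BSC$(q)$, and let all users receive the output. Take $0<q<1/2$ and $0<\tau\le h(q)$, so that $C_1=1-\tau$. The BEC is less noisy than the BSC exactly when $\tau\le4q(1-q)$ [20, Ch. 5]. In that range, user 1's largest key rate is $F_1(1-\tau)$ for every Markov source. This includes $\tau>2q$, where the BSC is not a degraded version of the BEC. For $\tau>4q(1-q)$, the eavesdropper's ability to select the BSC raises user 1's key rate for some source.

We now turn to the class of [9, Thm. 2]. It consists of the channels with $(X_1,X_2)-Y_i-Y_3$ for $i=1,2$ and
$$H(X_1|X_2,Y_3)=H(X_2|X_1,Y_3)=0$$
for all input laws. The region stated there for Markov sources is $\mathcal S_1(P)$ without time sharing in $\mathcal C$.

**Corollary 3.** For a channel of this class, the region of [9, Thm. 2] equals $\mathcal R(P)$ for every Markov source if and only if $Y_3$ determines $(X_1,X_2)$. For every other channel of the class, $1<\Lambda\le2$.

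*Proof.* These channels have no secrecy and satisfy $\Gamma_i=C_i=\log|\mathcal X_i|$. Time division gives $\Lambda\le2$. The point $(\log|\mathcal X_1|,\log|\mathcal X_2|)$ lies in $\mathcal C$ exactly when $Y_3$ determines both inputs, and uniform inputs then reach it without time sharing. Apply Theorem 3. ∎

For instance, with binary inputs and a common output, $\Lambda=4/3$ for $X_1+X_2$ and $\Lambda=2$ for $X_1\oplus X_2$.

## V. A Binary Example

Let $Y_1=Y_2=Y_3=X_1\oplus X_2$. For $i=1,2$, let $A_i(1),\dots,A_i(n)$ and $M_i$ be uniform $L$-bit words, and let $J_i$ be uniform on $\{1,\dots,n\}$, all independent. Write $\mathbf A_i$ for the list of $n$ words. A *frame* is the triple
$$S_1=(\mathbf A_1,M_1,J_2),\qquad S_2=(\mathbf A_2,M_2,J_1),$$
$$S_3=\big(J_1,\ M_1\oplus A_1(J_1),\ J_2,\ M_2\oplus A_2(J_2)\big).$$
It satisfies $S_1-S_3-S_2$.

To have one channel use per source letter, we *dilute* the frames by $\kappa=(n+2)L$. Each source letter is a fresh frame with probability $1/\kappa$, and is otherwise a blank seen by all users. The diluted source is Markov. Conditioning on the presence of a frame gives
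$$F_i(r)=\kappa^{-1}F_i^{\rm fr}(\kappa r), \tag{2}$$
where $F_i^{\rm fr}$ is the function of the undiluted source. With probability tending to one, at least $(1-o(1))N/\kappa$ frames occur, and each can be allotted $n+2$ slots of $L$ channel uses. If too few occur, the senders output fresh random keys and we count an error.

In slot $j\le n$, user 1 sends $A_1(j)$, except that it sends zeros in slot $J_2$. It sends the omitted word in slot $n+1$ and zeros in slot $n+2$. User 2 acts symmetrically, with the last two slots exchanged.

User 3 reads $A_1(J_1)$ from slot $J_1$ if $J_1\ne J_2$, and from slot $n+1$ otherwise. It thus recovers $M_1$, and likewise $M_2$. Since $M_1$ is independent of $S_2$ and both inputs together, and similarly for $M_2$, the rates $R_1=R_2=1/(n+2)$ are achievable.

To bound $F_1^{\rm fr}$, let $Z$ be generated from $S_1$. Put $O=(M_1,\mathbf A_2,M_2,J_2)$ and $a=I(Z;A_1(J_1)|O,J_1)$. The words are independent, and $J_1$ is independent of $(Z,O,\mathbf A_1)$, so $I(Z;\mathbf A_1|O)\ge na$. Since $(O,J_1,A_1(J_1))$ determines $S_3$,
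$$I(Z;S_1|S_3)\ge I(Z;S_1|O,J_1,A_1(J_1))=I(Z;\mathbf A_1|O)-a\ge(n-1)a.$$
On the other hand,
$$I(Z;S_3|S_2)\le H(J_2)+L-H(A_1(J_1)|Z,O,J_1)=\log n+a .$$
By (2) and symmetry, $F_i(r)\le(\log n)/\kappa+r/(n-1)$.

Take $n=8$ and $L=24$. Every pair in $\mathcal S_1(P)$, and hence every pair in the region of [9, Thm. 2], satisfies
$$R_1+R_2\le\tfrac1{40}+\tfrac17<0.17,$$
whereas the scheme achieves $R_1+R_2=0.2$.

The step of [9] that fails is equality (a) in the sum rate argument of its Appendix III. It removes $X_2^N$ from $H(S_1^N|K_1,X_2^N,Y_3^N,S_3^N)$. The senders are independent given $S_3^N$, but need not be independent given $(S_3^N,Y_3^N)$. In one frame above, this entropy is zero with $X_2$ and at least $(n-2)L$ without it.

## VI. Conclusion

For Markov sources and a GDMMAC without secrecy, the smallest public links that can always replace the channel have rates $(\Gamma_1,\Gamma_2)$. The worst-case loss of separation is $\Lambda$, whether measured in key rate or in bandwidth. The gain of joint coding comes from each eavesdropper steering the channel for the other. When $\Lambda>1$, the capacity region for a prescribed source remains to be found. It would also be of interest to let the senders use their channel outputs for encoding, since they could then exchange the steering information.

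## Appendix I: Proof of Theorem 1

We treat $i=1$. Let $Q$ be less noisy than every section of user 1. Obtain $Z^N$ by passing $X_1^N$ through $Q$, independently of everything else.

Let $(U,O)$ be functions of the sources and the private randomness, with $O$ determining $X_2^N$. For $Y'\in\{Y_2,Z\}$, telescoping gives
$$I(U;Y_3^N|O)-I(U;Y'^N|O)=\sum_{t=1}^N\big[I(U;Y_{3,t}|O_t)-I(U;Y'_t|O_t)\big],$$
where $O_t=(O,Y_3^{t-1},Y'^{\,N}_{t+1})$. Given $O_t$, the input $X_{2,t}$ is a constant, and the outputs at time $t$ depend on $U$ only through $X_{1,t}$, with the original transition laws. Hence
$$I(U;Y_3^N|O)\le I(U;Y_2^N|O)+N\Sigma_1, \tag{3}$$
$$I(U;Y_3^N|O)\le I(U;Z^N|O). \tag{4}$$

We now omit the superscripts $N$, and put $B=(S_2,X_2)$ and $D=(K_1,Z)$. Fano's inequality gives $H(K_1|Y_3,S_3)\le N\varepsilon'$, where $\varepsilon'\to0$ as $N\to\infty$ and $\varepsilon\to0$. By secrecy, (3) and Fano's inequality, in this order,
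$$\begin{aligned}H(K_1)&\le H(K_1|B,Y_2)+N\varepsilon\\&\le H(K_1|B,Y_3)+N(\Sigma_1+\varepsilon)\\&\le I(K_1;S_3|B,Y_3)+N(\Sigma_1+\varepsilon+\varepsilon').\end{aligned}$$
By (4) and the chain $X_2-S_2-(D,S_3)$,
$$I(K_1;S_3|B,Y_3)\le I(K_1;S_3|B)+I(S_3;Y_3|B,K_1)\le I(D;S_3|B)=I(D;S_3|S_2).$$

Because the source is Markov, $D-S_3-B$. Using (4) again,
$$H(K_1|Z,S_3)=H(K_1|Z,S_3,B)\le H(K_1|Y_3,S_3,B)\le N\varepsilon'.$$
Consequently,
$$I(D;S_1|S_3)\le I(Z;S_1|S_3)+N\varepsilon'\le N(C(Q)+\varepsilon').$$

Let $D_t$ consist of $D$ and all letters of $S_3^N$ except the $t$-th. Then $D_t-S_{1,t}-(S_{2,t},S_{3,t})$, and the chain rule gives
$$I(D;S_1|S_3)\ge\sum_tI(D_t;S_{1,t}|S_{3,t}),\qquad I(D;S_3|S_2)\le\sum_tI(D_t;S_{3,t}|S_{2,t}).$$
The second inequality uses that the other letters of $S_2^N$ can be generated from the corresponding letters of $S_3^N$, independently of $(D,S_{2,t},S_{3,t})$.

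By concavity and monotonicity of $F_1$,
$$\tfrac1NH(K_1)\le F_1(C(Q)+\varepsilon')+\Sigma_1+\varepsilon+\varepsilon'.$$
Letting $\varepsilon,\varepsilon'\to0$ and $C(Q)\to\Gamma_1$ completes the proof. ∎

## Appendix II: Lemmas for Theorem 2

Fix one sender and omit its index. Its input alphabet is $\mathcal X$ and its sections are $W_b$. Fix $0<\gamma<\gamma'<\Gamma$ and $\beta\in(0,1/2)$ with $\gamma+h(\beta)<\gamma'$.

The first lemma replaces the conditions in Definition 2 by a single estimation problem.

**Lemma 1.** There exist

- a rational law $p$ of full support on $\mathcal X$;
- a finite random variable $T$, independent of $X\sim p$, with a section $W_{b_t}$ for each value $t$;
- a kernel $P_{UV|XT}$ with $V$ binary and $\Pr\{V=1|X,T\}\le\beta$;
- a number $\eta>0$,

with the following property. Let $Y$ be the output of $W_{b_T}$ on $X$, with $Y-(X,T)-(U,V)$. Put $E=(T,V)$ and $\sigma=H(U|E,Y)$. Then every $Z$ with $Z-X-(E,U)$ and $I(X;Z)\le\gamma'$ satisfies
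$$H(U|E,Z)\ge\sigma+\eta.$$

*Proof.* Represent a channel by the law $\nu$ of the posterior $\pi$ of a uniform input. The probability measures on the simplex with uniform mean form a convex, weakly compact set. Each defines a channel $Q(d\pi|x)=|\mathcal X|\pi(x)\nu(d\pi)$. For any $P_{UX}$,
$$H(U|Z)=\int\sum_ua_u\log\frac{\sum_{u'}a_{u'}}{a_u}\,\nu(d\pi),\qquad a_u=|\mathcal X|\sum_xP(u,x)\pi(x).$$
The integrand is concave in $\pi$ and jointly continuous in $(P_{UX},\pi)$. Thus $I(U;Z)$ is affine and continuous in $\nu$. The set $\mathcal D$ of measures that are less noisy than every section is therefore compact and convex, and it contains the identity channel.

Given $\nu\in\mathcal D$, take a fine triangulation of the simplex and split each $\pi$ among the vertices of its cell, preserving the mean. The result has finite support. It belongs to $\mathcal D$ by concavity, and its capacity is arbitrarily close to that of $\nu$ by uniform continuity. Hence, by the minimax theorem,
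$$\Gamma=\min_{\nu\in\mathcal D}\max_pI(p,\nu)=\max_p\min_{\nu\in\mathcal D}I(p,\nu).$$
By uniform continuity, some rational $p$ of full support has $I(p,\nu)>\gamma'$ on all of $\mathcal D$.

The nonempty compact convex set $\mathcal G=\{\nu:I(p,\nu)\le\gamma'\}$ is disjoint from $\mathcal D$. So for each $\nu\in\mathcal G$ there is a test $t=(b_t,P_t(u,x))$ with
$$g_t(\nu):=I_{P_t}(U;Y_{b_t})-I_{P_t}(U;Z)>0,$$
where $Y_{b_t}$ is the output of $W_{b_t}$. By compactness, finitely many tests suffice for all of $\mathcal G$. A second use of the minimax theorem gives a law $w$ on these tests and $\eta_0>0$ with $\sum_tw_tg_t\ge\eta_0$ on $\mathcal G$.

Let $T\sim w$ and $\alpha=\beta\min_xp(x)$, and set
$$\Pr\{V=1,U=u\,|\,X=x,T=t\}=\alpha P_t(u,x)/p(x).$$
With the remaining probability, $V=0$ and $U$ is a fixed symbol. Given $T=t$, the event $V=1$ has probability $\alpha$, and on this event $(U,X)\sim P_t$. Therefore $H(U|E,Z)-\sigma=\alpha\sum_tw_tg_t(\nu)$, and we take $\eta=\alpha\eta_0$. ∎

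From now on, $L$ is such that $Lp$ is integral. Let $A=(A_1,\dots,A_L)$ be uniform on the words of type $p$. Generate $(E^L,U^L)$ from $A$ letter by letter, using $P_{EU|X}$.

**Lemma 2.** For every $\delta>0$, the following holds for all large $L$. For every $Z$ with $Z-A-(E^L,U^L)$ and all lists $\mathcal L(E^L,Z)$ of at most $2^{L(\sigma+\eta/2)}$ words,
$$\Pr\{U^L\in\mathcal L(E^L,Z)\}\le\frac{I(A;Z)}{\gamma L}+3\delta .$$

*Proof.* Let $\imath(a;z)=\log[P(a|z)/P(a)]$. Its negative part has mean at most 1, so
$$\Pr\{\imath>\gamma L\}\le\frac{I(A;Z)+1}{\gamma L}.$$
Let $\mathcal E$ be the set of $(a,z)$ for which $\imath(a;z)\le\gamma L$ and the list contains $U^L$ with conditional probability at least $\delta$. It suffices to show that $\Pr\{\mathcal E\}<\delta$ for large $L$.

Suppose otherwise, and compute all entropies below under the law $\tilde P$ conditioned on $\mathcal E$. This conditioning preserves the Markov chain and the kernel from $A$ to $(E^L,U^L)$. All error terms are uniform in $Z$ and in the lists.

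The blowing-up lemma [17], [21] states that a set of product measure at least $\delta$ has a Hamming neighborhood of radius $L^{2/3}$ with measure $1-o(1)$. For $(a,z)\in\mathcal E$, apply it to $\{(e^L,u^L):u^L\in\mathcal L(e^L,z)\}$. The neighborhood does not depend on $a$. For fixed $(e^L,z)$ it contains at most $2^{L(\sigma+\eta/2)+o(L)}$ words $u^L$, because Hamming balls of this radius have size $2^{o(L)}$. Hence
$$H(U^L|E^L,Z)\le L(\sigma+\eta/2)+o(L). \tag{5}$$

On $\mathcal E$ we have $-\log P(a|z)\ge LH(p)-\gamma L-o(L)$. The conditional divergence of $\tilde P_{A|Z}$ from $P_{A|Z}$ is at most $D(\tilde P\|P)\le\log(1/\delta)$. Thus
$$H(A|Z)\ge L(H(p)-\gamma)-o(L).$$

Put $Z_m=(Z,A^{m-1},E_{m+1}^L)$, so that $Z_m-A_m-(E_m,U_m)$. Since $T^L$ is independent of $(A,Z)$ and $H(V^L)\le Lh(\beta)$,
$$\sum_mH(A_m|Z_m)\ge H(A|Z,E^L)\ge L\big(H(p)-\gamma-h(\beta)\big)-o(L).$$
Take $m$ uniform and independent. Then $A_m$ has law exactly $p$, and $I(A_m;m,Z_m)\le\gamma'$ for large $L$. It follows that
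$$H(U^L|E^L,Z)\ge\sum_mH(U_m|E_m,Z_m)\ge L(\sigma+\eta).$$
For the first inequality, add $A^{m-1}$ to the conditioning in the chain rule, after which $(E^{m-1},U^{m-1})$ can be dropped. The second inequality is Lemma 1. This contradicts (5). ∎

For $\Psi\in\{0,1\}^\ell$, let $d(\Psi|O)$ be the total variation distance between $P_{\Psi O}$ and $\mathrm{Unif}\times P_O$. Coupling $\Psi$ with a uniform word for each value of $O$ and applying Fano's inequality gives
$$\ell-H(\Psi|O)\le\ell\,d(\Psi|O)+1. \tag{6}$$

**Lemma 3.** Let $0<c\le\eta/8$, $\ell=\lfloor cL\rfloor$ and $\delta>0$. For all large $L$, there are a finite seed $\Theta$ independent of $A$, a hint $G$, a pad $\Psi\in\{0,1\}^\ell$, and a word $b(G)$ of $L$ inputs for the other sender. Both $G$ and $\Psi$ are functions of $(A,\Theta)$, and:

(i) If $A$ is sent while the other sender sends $b(G)$, then $\Psi$ can be decoded from $(G,Y_3^L)$ with error probability at most $\delta$.

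(ii) For every $Z$ such that $\Theta$ is independent of $(A,Z)$,
$$d(\Psi|G,Z)\le\frac{I(A;Z)}{\gamma L}+\delta .$$

*Proof.* Let $\phi$ and $\psi$ be independent uniformly random functions on $\mathcal U^L$, with $\lceil L(\sigma+\eta/8)\rceil$ and $\ell$ output bits. The seed consists of $\phi$, $\psi$, and an independent draw from $P_{EU|X=x}$ for each position and each letter $x$. Together with $A$ it determines $(E^L,U^L)$. Put
$$G=(E^L,\phi,\psi,\phi(U^L)),\qquad\Psi=\psi(U^L),\qquad b(G)=(b_{T_1},\dots,b_{T_L}).$$

(i) Given $A$, the terms $-\log P_{U|EY}(U_m|E_m,Y_{3,m})$ are independent and bounded, and their sum has mean $L\sigma$. With probability tending to one, $U^L$ is therefore among the words for which this sum is at most $L(\sigma+\eta/16)$. There are at most $2^{L(\sigma+\eta/16)}$ such words. The probability that another of them has the same value of $\phi$ is at most $2^{-L\eta/16}$.

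(ii) Let the list consist of the words with $P(u^L|E^L,Z)>2^{-L(\sigma+\eta/2)}$. Split the joint law according to whether $U^L$ is in the list. The first part contributes at most its mass to $d(\Psi|G,Z)$, and Lemma 2 bounds this mass.

For the second part we use the leftover hash lemma [22]. A random $m$-bit function maps a subprobability measure with atoms at most $2^{-k}$ to within expected $\ell_1$ distance $2^{(m-k)/2}$ of the uniform measure of equal mass. Apply this to $(\phi,\psi)$ for each value of $(E^L,Z)$, with $k-m\ge L\eta/4-1$. The second part then contributes $o(1)$. Using Lemma 2 with $\delta/4$ finishes the proof. ∎

## Appendix III: Proof of Theorem 2

Fix $0<\delta<1/10$, and put $n=\lceil1/\delta\rceil$ and $\gamma_i=(1-\delta)\Gamma_i$. Apply Lemma 3 to both senders, with a common sufficiently small $c<\min\{C_1,C_2\}$ and a common large $L$. Put $k=L^2$ and $\kappa=(n+2)L$.

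*The source.* For $i=1,2$, take the following variables, all independent:

- $n$ words $A_i(j)$ and $k$ seeds $\Theta_i(j')$, distributed as in Lemma 3 and denoted together by $\Omega_i$;
- a uniform $M_i\in\{0,1\}^\ell$;
- a pointer $\Pi_i=(J_i,J_i')$, uniform on $\{1,\dots,n\}\times\{1,\dots,k\}$.

Let $G_i$ and $\Psi_i$ be the hint and pad of $(A_i(J_i),\Theta_i(J_i'))$. A frame is
$$S_1=(\Omega_1,M_1,\Pi_2,G_2),\qquad S_2=(\Omega_2,M_2,\Pi_1,G_1),$$
$$S_3=(\Pi_1,G_1,M_1\oplus\Psi_1,\ \Pi_2,G_2,M_2\oplus\Psi_2).$$
The variables with index 1 and those with index 2 remain independent given $S_3$, and $S_3$ contains both pointers and both hints. Hence $S_1-S_3-S_2$. Dilute the frames by $\kappa$ as in Section V, so that (2) holds.

*The scheme.* Each frame is allotted $n+2$ slots of length $L$. In slot $j\le n$, user 1 sends $A_1(j)$, except that it sends $b(G_2)$ in slot $J_2$. User 2 acts symmetrically.

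If $J_1\ne J_2$, slot $J_i$ is the experiment of Lemma 3(i) for user $i$. User 3 therefore estimates $\Psi_i$, and hence $M_i$, with error probability at most $\delta+1/n\le2\delta$. By Fano's inequality, its equivocation about $M_i$ is at most $2\delta\ell+1<3\delta\ell$ per frame.

The frames are i.i.d., and linear codes achieve every rate above the conditional entropy in source coding with side information [23]. So a linear syndrome of $3\delta\ell$ bits per frame lets user 3 recover all the words $M_i$ with vanishing error probability. Since $3\delta\ell<LC_i$, user $i$ can send this syndrome reliably in the slots numbered $n+i$, pooled over the frames, while the other sender holds a best input.

The key $K_i$ is a linear function that completes the syndrome to a bijection. It is uniform and independent of the syndrome. The other sender's view depends on the words $M_i$ only through that syndrome, so the leakage is zero. Thus $(R,R)$ is achievable with
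$$R=(1-3\delta)\ell/\kappa. \tag{7}$$

*The bound on $F_1$.* In one frame, let $Z$ be generated from $S_1$, and put $\rho=I(Z;S_1|S_3)$. Define
$$O=(M_1,\Omega_2,M_2,\Pi_2),\quad Z^*=(Z,O,\Pi_1),\quad A^*=A_1(J_1),\quad\Theta^*=\Theta_1(J_1').$$
Write $\Omega_1=(\mathbf A,\boldsymbol\Theta)$, $a=I(Z;\mathbf A|O)$ and $s=I(Z;\boldsymbol\Theta|O,\mathbf A)$. The pointer $\Pi_1$ is independent of $(Z,O,\Omega_1)$. The words and seeds are independent of one another and of $O$. Therefore
$$I(A^*;Z^*)\le a/n,\qquad I(\Theta^*;A^*,Z^*)\le s/k .$$

Now $S_1$ is a function of $(O,\Omega_1)$, and $S_3$ is a function of $(O,\Pi_1,A^*,\Theta^*)$. Hence
$$\begin{aligned}\rho&=I(Z;S_1)-I(Z;S_3)\\&\ge I(Z;O,\Omega_1)-I(Z;O,\Pi_1,A^*,\Theta^*)\\&=a+s-I(A^*,\Theta^*;Z^*)\\&\ge(1-1/n)a+(1-1/k)s .\end{aligned}$$
It follows that
$$I(A^*;Z^*)\le\frac\rho{n-1},\qquad I(\Theta^*;A^*,Z^*)\le\frac\rho{k-1}.$$

By Pinsker's inequality, replacing $\Theta^*$ with an independent copy changes the law of $(\Theta^*,A^*,Z^*)$ by at most $\sqrt{\rho/(k-1)}$ in total variation. It changes $d(\Psi_1|G_1,Z^*)$ by at most twice this amount. Lemma 3(ii) then gives
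$$d(\Psi_1|G_1,Z^*)\le\frac{\rho}{(n-1)\gamma_1L}+\delta+2\sqrt{\frac\rho{k-1}} .$$
If $\rho\le(n-1)\gamma_1L$, the last term is at most $\delta$ for large $L$, because $k=L^2$. Otherwise we use $d\le1$. In both cases,
$$d(\Psi_1|G_1,Z^*)\le\min\Big\{1,\frac\rho{(n-1)\gamma_1L}\Big\}+2\delta. \tag{8}$$

The pair $(S_2,\Pi_2)$ determines every component of $S_3$ except $M_1\oplus\Psi_1$. Also, $(Z,S_2,\Pi_2,M_1)$ and $(G_1,Z^*)$ determine each other. Using (6),
$$\begin{aligned}I(Z;S_3|S_2)&\le H(\Pi_2)+I(Z;M_1\oplus\Psi_1|S_2,\Pi_2)\\&\le\log(nk)+\ell-H(\Psi_1|G_1,Z^*)\\&\le\log(nk)+1+\ell\,d(\Psi_1|G_1,Z^*).\end{aligned}$$
For large $L$, we have $\log(nk)+1\le\delta\ell$. Combining this with (2), (7) and (8) gives
$$\frac{F_1(r)}R\le\frac1{1-3\delta}\left(\min\Big\{1,\frac{n+2}{(n-1)(1-\delta)}\cdot\frac r{\Gamma_1}\Big\}+3\delta\right).$$
As $\delta\to0$, the right side tends to $\min\{1,r/\Gamma_1\}$ uniformly in $r\ge0$. The same argument applies to user 2, which proves (1). ∎
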